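# COMPONENT-AVERAGED ROW PROJECTIONS WITH RANDOMLY SHIFTED SUBDOMAINS: A PARABOLIC LIMIT, ACCELERATION, AND DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-parallel method CARP of Gordon and Gordon converges on consistent linear systems when its blocks are fixed. We study what happens when the subdomains move. The setting is the centered-difference discretization, with mesh size $h$, of a fixed operator $\mathcal L=-\Delta+v\cdot\nabla+q$ on a cube with Dirichlet conditions. Each iteration makes one lexicographic sweep with a fixed relaxation parameter. The subdomains are slabs or boxes of a sufficiently large width of $\ell$ nodes, shifted at random in every iteration. The outcome depends on the sign of an explicit constant $c$, determined by the dimension, the relaxation parameter, and the directions of the cuts. If $c>0$, then as $h\to0$ smooth errors follow the explicit Euler scheme for $u_t=-\mathcal Lu$, with a time step of order $h^2/\ell$. When the principal eigenvalue of $\mathcal L$ is positive, order $\ell h^{-2}$ iterations then halve the root-mean-square error, while every fixed partition needs at least order $h^{-4}$ in the worst case. When that eigenvalue is negative, the method diverges in mean square. If $c<0$, it diverges in mean square even for the Laplacian. We find the leading term of the rate in each case. In both unstable cases, some periodic sequence of shifts diverges exponentially.

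**Key words.** component-averaging, domain decomposition, Kaczmarz method, Lyapunov exponent, principal eigenvalue, repartitioning, row projections

**AMS subject classifications.** 65F10, 65N22, 65N55, 65Y05, 37H15

## 1. Introduction.

Row projection methods are valued for their robustness. Kaczmarz's method (KACZ) converges on any consistent system $Au=b$, wherever the eigenvalues of $A$ lie. The price is that it is a relaxation method for $AA^T$, so it sees the square of the condition number. For a second-order elliptic equation with mesh size $h$, this means order $h^{-4}$ sweeps.

Gordon and Gordon [9] introduced a block-parallel form of KACZ called CARP. Each processor sweeps the equations of one subdomain, and each shared variable is then averaged over the subdomains that use it. They proved convergence by identifying CARP with KACZ in a superspace that holds one copy of each variable for each block using it. After their Theorem 1, they suggest that the blocks may also be changed during the run, for instance when the number of processors varies. However, the superspace and its norm depend on the blocks. This leads to our question: *what does CARP do when the subdomains keep moving?*

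We answer it for randomly shifted slabs or boxes of width $\ell$, and for the Dirichlet problem for a fixed operator $\mathcal L=-\Delta+v\cdot\nabla+q$ on a cube. We assume one lexicographic sweep per iteration, a fixed relaxation parameter $\lambda\in(0,2)$, large $\ell$, and small $h$. On smooth errors, the sweeps act like $A^TA$. We show that averaging at freshly placed interfaces adds a term $\kappa A$, where $\kappa\sim c/\ell$ and $c$ is explicit. This term is of first order in $A$, so it dominates on the slowest modes. With $\mu$ denoting the principal eigenvalue of $\mathcal L$, there are three regimes.

1. If $c>0$ and $\mu>0$, order $\ell h^{-2}$ iterations halve the root-mean-square error. This is $h^{-3}$ with a single moving interface, and $h^{-2}$ with subdomains of fixed width.
2. If $c>0$ and $\mu<0$, as for an indefinite Helmholtz equation, the worst-case root-mean-square error grows at a rate of order $h^2/\ell$ per iteration.
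3. If $c<0$, it grows at a rate of order $\ell^{-2}$, whatever the value of $\mu$.

Cuts across the slowest index of the sweep always give $c>0$. Cuts across any other single index give $c<0$ once $\lambda$ exceeds a threshold, which can be as low as $1.235$ in three dimensions. Thus repartitioning can remove the squaring of the condition number, but it also removes the robustness. The theorem of [9] for fixed blocks is not affected.

Earlier work is discussed in section 2. Section 3 contains the algorithm, the theorems, and their proofs. Section 4 evaluates the constants, and section 5 lists what remains open. Two computations are placed in appendices.

## 2. Relation to previous work.

Convergence with changing blocks is known for dynamic string-averaging; see Censor and Zaslavski [6] and Bargetz, Reich, and Zalas [1]. There the weights do not depend on the component, and no step increases the Euclidean error. Componentwise weights are treated in the DROP method of Censor et al. [4], by means of one weighted norm common to all steps. The variable-metric theory of Combettes and Vũ [7] requires summable increases of the metric, which excludes our setting. Recently, Censor, Nisenbaum, and Reich [5] placed CARP in a framework that allows varying strings, without claiming convergence for that framework.

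The rate bounds for KACZ of Oswald and Zhou [15], sharpened by Yu and Diakonikolas [21], involve the square of the smallest singular value. Random selection of rows does not remove the square [20, Thm. 3]. It can be removed by conjugate gradients [3, 10] or by momentum [13]. The iteration studied here uses neither.

The closest work on random repartitioning is that of Mendler-Dünner and Lucchi [14], who show that it can improve block-diagonally preconditioned gradient descent. Their methods decrease one objective function under every partition. Our effect comes from the change of the norm with the partition, and it can have either sign.

Several ideas are borrowed. The matrix form of a sweep is that of Björck and Elfving [3]. The decay of inverses of band matrices goes back to Demko, Moss, and Smith [8]. Lemma 2 uses a corrector, as in periodic homogenization [2], and section 3.4 uses subharmonicity of Lyapunov exponents, following Herman [11]. The appearance of a drift when one switches between systems that have none resembles the ratchets of statistical physics [17].

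## 3. Mathematical development.

### 3.1. Background and presentation of shifted CARP.

Let $v$ and $q$ be real and Lipschitz on $[0,1]^d$. Let $\mu$ be the principal Dirichlet eigenvalue of $\mathcal L$, that is, the only eigenvalue with a nonnegative eigenfunction. For constant coefficients, $\mu=d\pi^2+\|v\|^2/4+q$.

Put $G=\{1,\dots,n\}^d$ and $h=1/(n+1)$. Let $A$ be $h^2$ times the $(2d+1)$-point centered-difference matrix of $\mathcal L$ on $G$, and let $\Lambda$ be this matrix when $v=0$ and $q=0$. We assume that $Au=b$ has a solution $u^*$. Nodes are ordered lexicographically, with $x_1$ varying most slowly and $x_d$ most quickly. Distances between nodes are measured by $|x|=\sum_i|x_i|$.

**Definition 1.** *Fix a nonempty set $\mathcal I\subseteq\{1,\dots,d\}$ and an integer $\ell\le n$. Given $\theta\in\{0,\dots,\ell-1\}^{\mathcal I}$, cut $\mathbb Z^d$ between the layers $x_i=j$ and $x_i=j+1$ whenever $i\in\mathcal I$ and $j\equiv\theta_i \pmod \ell$. The pieces form the partition $B_\theta$. A block consists of the equations whose central nodes lie in one piece.*

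For example, $|\mathcal I|=1$ and $\ell=n$ give at most two blocks.

**Algorithm 1 (shifted CARP).**

**Initialization:** *Choose any $u^0\in\mathbb R^G$, and fix $\lambda\in(0,2)$.*

**Iterative step:**

1. *Draw $\theta$ uniformly, independently of the past.*
2. *In each block of $B_\theta$, start from $u^k$ and visit the nodes $x$ once, in order, applying $u\leftarrow u+\lambda(b_x-\langle a^x,u\rangle)a^x/\|a^x\|^2$. Here $a^x$ is row $x$ of $A$.*
3. *Let $u^{k+1}(x)$ be the average of the resulting values at $x$ over the $s(x)$ blocks whose equations involve that variable.*

Steps 2 and 3 form one ordinary CARP iteration. The error $e^k=u^k-u^*$ satisfies $e^{k+1}=Q_ke^k$, where the $Q_k$ are independent copies of a random matrix $Q$. We measure it by
$$\Phi(k)=\max_{\|e^0\|=1}\big(\mathbb E\|e^k\|^2\big)^{1/2}.$$
By independence, $\Phi$ is submultiplicative and $\Phi(k)\ge\operatorname{spr}(\mathbb EQ)^k$, where $\operatorname{spr}$ is the spectral radius.

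**Definition 2.** *Put $\beta=d(2d+1)(2-\lambda)/\lambda$. For $1\le i\le d$, let $a=2(i-1)$, and let $\xi\in[0,1)$ be the root of*
$$\xi^3+(4+a)\xi^2+(\beta+3)\xi=a. \tag{1}$$
*With $p_1=4+a+\xi$ and $p_0=\beta+3+\xi p_1$, define*
$$c_i=\frac12\left(\frac{p_1}{(1+\xi)p_0^2}-\frac{\xi(1+\xi)}{\beta}\right),\qquad c=\sum_{i\in\mathcal I}c_i. \tag{2}$$

In particular, $c_1=2/(\beta+3)^2>0$.

We write $\rho=1/\ell$. The positive constants $C,\alpha,\ell_0$, and those implied by $O(\cdot)$, depend only on $d,\lambda,\mathcal I,v,q$. We always assume $\ell_0\le\ell\le n$. Hence $h<\rho$ is small, and the off-diagonal stencil entries of $A$ are negative.

Grid functions are extended by zero outside $G$. Put $|u|_1^2=\langle\Lambda u,u\rangle$, which is the sum of the squared differences of $u$ over all edges, and put $|u|_2=\|\Lambda u\|$. The eigenvectors of $\Lambda$ are the sine modes, indexed by $j\in G$. Their eigenvalues satisfy
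$$4h^2\|j\|^2\le\sum_i4\sin^2(\pi hj_i/2)\le\pi^2h^2\|j\|^2. \tag{3}$$
We repeatedly use the elementary bounds
$$h\|u\|\le|u|_1,\quad h|u|_1\le|u|_2,\quad |u|_1^2\le\|u\|\,|u|_2,\quad \|(A-\Lambda)u\|+\|(A^T-\Lambda)u\|\le Ch|u|_1. \tag{4}$$

For use in section 3.4, Lemmas 1–5 and Theorems 1 and 2 are proved also with $q$ replaced by $q-z$, uniformly for $z$ in a fixed bounded subset of $\mathbb C$. In that case $Q$ is defined by (5) below, transposes are taken without conjugation, and $\mu$ is to be read as $\mu-\operatorname{Re}z$. On a first reading one may take $z=0$.

### 3.2. The drift lemma.

The argument has three stages. We first write an iteration in matrix form. We then show that the part due to averaging acts, in the mean, like a multiple of $A$. Finally, energy estimates show that the sweeps absorb the fluctuations around this mean.

Consider any partition of $G$, with any order inside the blocks. Let $S=\operatorname{diag}(s(x))$, and let $D$ be the diagonal of $AA^T$. Let $L$ retain the entries $(AA^T)(x,x')$ for which $x'$ precedes $x$ in the same block. Put $N=\lambda^{-1}D+L$ and $M=N^{-1}$.

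**Lemma 1.** *One iteration multiplies the error by*
$$Q=I-KA,\qquad K=S^{-1}A^TM. \tag{5}$$
*Moreover, for a constant $\vartheta<1$ and all $y$,*
$$2\operatorname{Re}\langle Ny,y\rangle\ge\beta\|y\|^2+\|S^{-1/2}A^Ty\|^2,\qquad |M(x,x')|\le C\vartheta^{|x-x'|}. \tag{6}$$

*Proof.* The projection at $x$ subtracts a multiple $y(x)a^x$ from the block's copy of the error $e$. The definition of the sweep says exactly that $Ny=Ae$. Averaging adds the changes made by all the blocks and divides by $s$, which gives (5).

Let $y_B$ be the restriction of $y$ to the block $B$. For real $A$,
$$2\operatorname{Re}\langle Ny,y\rangle=(2/\lambda-1)\langle Dy,y\rangle+\sum_B\|A^Ty_B\|^2.$$
At most $s(x)$ of the vectors $A^Ty_B$ are nonzero at $x$. By the Cauchy–Schwarz inequality, the last sum is therefore at least $\|S^{-1/2}A^Ty\|^2$. Since $D\ge4d^2-O(h)$, while $\beta=(2/\lambda-1)(2d^2+d)$, the first inequality holds with a fixed margin. The margin absorbs the $O(h^2)$ changes caused by a complex $z$.

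Since $\|N\|\le C$, there is a constant $t>0$ for which $\|I-tN\|$ is bounded by a constant less than 1. In the series $M=t\sum_j(I-tN)^j$, the $j$th term vanishes at $(x,x')$ when $|x-x'|>2j$. This proves the decay. □

We record the baseline for fixed blocks.

**Proposition 1.** *With any fixed partition and any fixed order inside the blocks,*
$$\|e^k-e^0\|\le\sqrt{k/\beta}\,\|Ae^0\|.$$
*In particular, halving the lowest sine mode takes at least $h^{-4}/C$ iterations.*

*Proof.* The adjoint of $Q$ in the inner product $\langle S\,\cdot,\cdot\rangle$ is $\tilde Q=I-S^{-1}A^TM^TA$. Given $f$, put $y^j=M^TA\tilde Q^jf$. By (6), $\|\tilde Q^{j+1}f\|_S^2\le\|\tilde Q^jf\|_S^2-\beta\|y^j\|^2$. Hence
$$|\langle S(e^k-e^0),f\rangle|=\Big|\sum_{j<k}\langle Ae^0,y^j\rangle\Big|\le\sqrt{k/\beta}\,\|Ae^0\|\,\|f\|_S.$$
The first claim follows because $S\ge I$. The lowest sine mode has $\|Ae^0\|\le Ch^2\|e^0\|$ by (3) and (4). □

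We return to the random partition. Put $\sigma=1/s-1$ and write
$$K=A^TM+J,\qquad J=\operatorname{diag}(\sigma)A^TM.$$
A subscript $\infty$ denotes the same objects built from the Laplacian $\Lambda_\infty$ on all of $\mathbb Z^d$. The proof of (6) applies to them, so $M_\infty^T$ inverts $N_\infty^T$ also on bounded functions. Define
$$w=M_\infty^T\Lambda_\infty\sigma_\infty,\qquad \kappa=\mathbb E\,w(x). \tag{7}$$
The law of the partition is translation invariant, so $\kappa$ does not depend on $x$. It depends only on $d,\lambda,\mathcal I,\ell$.

**Lemma 2 (the drift lemma).** *For every $u$,*
$$\|\mathbb EJ^Tu-\kappa u\|\le C\rho|u|_1.$$

*Proof.* Put
$$\delta(x)=h|u(x)|+\sum_{|x'-x|\le2}|u(x')-u(x)|,\qquad \omega(x)=\sum_{|x'-x|\le2}\big(|w(x')|+|\sigma_\infty(x')|\big).$$
Then $\|\delta\|\le C|u|_1$. A node is adjacent to a cut with probability at most $2d\rho$, so (6) and (7) give $\mathbb E\omega(x)\le C\rho$.

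With products taken pointwise on $G$, we have
$$J^Tu-wu=M^TF,\qquad F=A(\sigma u)-N^T(wu).$$
We claim that $|F(x)|\le C\omega(x)\delta(x)$.

Suppose first that the ball of radius 2 about $x$ lies in $G$. Replacing each $u(x')$ in $F(x)$ by $u(x)$ costs at most $C\omega(x)\delta(x)$ and leaves $u(x)(A\sigma-N^Tw)(x)$. The values of $\sigma$ that occur here equal those of $\sigma_\infty$. Row $x$ of $A$ and row $x$ of $N^T$ differ by $O(h)$ from those of $\Lambda_\infty$ and $N_\infty^T$. By (7), the remaining term is $O(h\omega(x)|u(x)|)$.

Otherwise $u$ vanishes somewhere in the ball, so $|u|\le2\delta(x)$ throughout it. Since $|\sigma|\le|\sigma_\infty|$, the claim holds in this case too.

Taking expectations and using (6), we obtain
$$|\mathbb EJ^Tu-\kappa u|(x)\le C\rho\sum_{x'}\vartheta^{|x-x'|}\delta(x').$$
Young's convolution inequality completes the proof. □

The next lemma is proved in Appendix A.

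**Lemma 3.** *We have $\kappa=c/\ell+O(\ell^{-3/2})$. For each $i\ge2$ there is a number $\lambda^*_{d,i}\in(0,2)$ such that $c_i$ has the sign of $\lambda^*_{d,i}-\lambda$.*

**Lemma 4.** *The form $\mathcal D(r)=\mathbb E\big(2\operatorname{Re}\langle Mr,r\rangle-\|Kr\|^2\big)$ satisfies $\mathcal D(r)\ge2\alpha\|r\|^2$, and*
$$\mathbb E\|Qe\|^2=\|e\|^2-\mathcal D(Ae)-2\kappa\operatorname{Re}\langle Ae,e\rangle+O(\rho|e|_1\|Ae\|). \tag{8}$$

*Proof.* The lower bound follows from (6) with $y=Mr$, since $S\ge I$ and $\|r\|\le C\|y\|$. With $r=Ae$,
$$\|Qe\|^2=\|e\|^2-2\operatorname{Re}\langle A^TMr,e\rangle+\|Kr\|^2-2\operatorname{Re}\langle Jr,e\rangle.$$
Here $\langle A^TMr,e\rangle=\langle Mr,r\rangle$, up to $O(h^2\|e\|\|r\|)$ when $z$ is complex. Take expectations and apply Lemma 2 to the last term. □

### 3.3. Positive drift: The parabolic limit and the rate.

Assume that $c>0$. By Lemma 3, $\kappa$ is positive and comparable to $\rho$. Put
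$$\tau=\kappa h^2,\qquad P=I-\kappa A.$$
Thus $P$ is one explicit Euler step of length $\tau$ for $u_t=-\mathcal Lu$.

**Lemma 5.** *If $c>0$ and $\ell_0\le\ell\le n$, then for all $f$,*
$$\mathbb E\|Qf\|^2\le(1+C\tau)\|f\|^2-\alpha\|Af\|^2-\kappa|f|_1^2, \tag{9}$$
$$\|Pf\|^2\le(1+C\tau)\|f\|^2-\kappa|f|_1^2, \tag{10}$$
$$|Pf|_1^2\le(1+C\tau)|f|_1^2-\kappa\|Af\|^2. \tag{11}$$
*The last two bounds also hold for the adjoints $P^*$ and $A^*$. Furthermore, $\operatorname{spr}(P)=1-(\mu+o(1))\tau$ as $n\to\infty$, uniformly in $\ell$.*

*Proof.* By (4),
$$\operatorname{Re}\langle Af,f\rangle\ge\tfrac34|f|_1^2-Ch^2\|f\|^2,\qquad \operatorname{Re}\langle Af,\Lambda f\rangle\ge\tfrac34\|Af\|^2-Ch^2|f|_1^2.$$
The error term in (8) is at most $\alpha\|Af\|^2+C\rho^2|f|_1^2$, and $C\rho^2\le\kappa/2$ when $\ell_0$ is large. This gives (9). For (10) and (11), expand the squares and use $\kappa^2\|Af\|^2\le\frac12\kappa|f|_1^2$ and $\kappa^2|Af|_1^2\le\frac12\kappa\|Af\|^2$. The same argument applies to the adjoints.

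The smallest real part of an eigenvalue of $h^{-2}A$ tends to $\mu$, and it is attained at a bounded eigenvalue (Appendix B). Hence $\operatorname{spr}(P)\ge1-(\mu+o(1))\tau$. Let $1-\tau\nu$ be an eigenvalue of $P$ of largest modulus, with unit eigenvector $f$. Then (10) gives $|f|_1\le Ch$, so $|\nu|=h^{-2}|\langle Af,f\rangle|\le C$. Thus $|1-\tau\nu|=1-\tau\operatorname{Re}\nu+O(\tau^2)$, which gives the reverse inequality. □

**Theorem 1.** *If $c>0$ and $\ell_0\le\ell\le n$, then for all $e^0$ and $k$,*
$$\mathbb E\|e^k-P^ke^0\|^2\le C\ell\exp(Ck\tau)\,|e^0|_1^2.$$

If $e^0$ samples a fixed nonzero Lipschitz function that vanishes on the boundary, the right side is $O(h)\|e^0\|^2$ for bounded $k\tau$.

*Proof.* Put $f^k=P^ke^0$ and $g^k=e^k-f^k$. Then
$$g^{k+1}=Qg^k-(K-\kappa)Af^k,$$
where $Q$ and $K$ are independent of $g^k$. Lemma 2 gives, for all $r$ and $g$,
$$|\langle(\mathbb EK-\kappa)r,g\rangle|\le C\|r\|\big(\|Ag\|+\rho|g|_1\big).$$
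Also $\|Qg-g\|\le C\|Ag\|$. Conditionally on $g^k$, we therefore have
$$\begin{aligned}\mathbb E\|g^{k+1}\|^2&\le\mathbb E\|Qg^k\|^2+C\|Af^k\|\big(\|Ag^k\|+\rho|g^k|_1+\|Af^k\|\big)\\&\le(1+C\tau)\|g^k\|^2+C_1\|Af^k\|^2,\end{aligned}$$
where the two negative terms of (9) absorb the mixed products. By (11), the quantity $\mathbb E\|g^k\|^2+C_1\kappa^{-1}|f^k|_1^2$ grows by a factor of at most $1+C\tau$ per step. Since $g^0=0$, the theorem follows. □

The next theorem covers all initial errors and all times. Its proof uses the standard fact that if bounded operators converge in norm to a compact operator, then their spectral radii converge to its spectral radius [12, Chap. IV, sec. 3].

**Theorem 2.** *Let $c>0$ and $\epsilon>0$. There are $n_\epsilon$ and $C_\epsilon$ such that, for $n\ge n_\epsilon$, $\ell_0\le\ell\le n$, and all $k$,*
$$\exp(-(\mu+\epsilon)\tau k)\le\operatorname{spr}(\mathbb EQ)^k\le\Phi(k)\le C_\epsilon\exp(-(\mu-\epsilon)\tau k).$$

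*Proof.* It suffices to show that every sequence of pairs $(n,\ell)$ with $n\to\infty$ has a subsequence along which the bounds hold. If $z$ varies, we may assume that it converges.

Identify the normalized sine modes with basis vectors of one Hilbert space, whose orthonormal basis is indexed by $\mathbb N^d$, and extend all matrices by zero. Let $\Pi_R$ be the projection onto the modes with $\|j\|\le R$. By (3),
$$\|(I-\Pi_R)u\|\le|u|_1/(hR),\qquad |\Pi_Ru|_1\le\pi hR\|u\|. \tag{12}$$
Put $m=\lceil1/\tau\rceil$ and $X_n=P^m$.

*Compactness.* Let $\|f\|=1$. Summing (10) and using $\kappa m\ge h^{-2}$, we find $j<m$ with $|P^jf|_1\le Ch$. Then $|X_nf|_1\le Ch$ by (11). The same holds for $X_n^*$, so (12) gives $\|X_n-\Pi_RX_n\Pi_R\|\le C/R$. Also $\|X_n\|\le C$. Hence a subsequence converges in norm to a compact operator $X$. By Lemma 5, $\operatorname{spr}(X)=\exp(-\mu)$.

*Upper bound.* Let $\|e^0\|=1$. Summing (9), we find a nonrandom $j<m$ with $\mathbb E|e^j|_1^2\le Ch^2$ and $\mathbb E\|e^j\|^2\le C$. Apply Theorem 1 from time $j$. Since $\ell h<1$,
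$$\mathbb E\|e^k-P^{k-j}e^j\|^2\le Ch\exp(Ck\tau)\qquad(k\ge m). \tag{13}$$
For each fixed integer $T$, this gives $\limsup_n\Phi((T+1)m)\le C\|X^T\|$. By Gelfand's formula, we can choose $T$ so that the right side is less than $\exp(-(\mu-\epsilon)(T+1))$. The upper bound now follows from $m\tau\to1$, submultiplicativity, and the bound $\Phi(k)\le\exp(Ck\tau)$ given by (9).

*Lower bound.* Put $Z_n=(\mathbb EQ)^m$, so that $Z_ne^0=\mathbb Ee^m$ and $\|Z_n\|\le C$. By (13) and (11), $Z_ne^0$ lies within $C\sqrt h$ of a vector $u$ with $|u|_1\le Ch$. Take $\Pi=\Pi_R$ with $R=h^{-1/4}$. Then (12) and Theorem 1 give
$$\|(I-\Pi)Z_n\|\le Ch^{1/4},\qquad \|(Z_n-X_n)\Pi\|\le Ch^{1/4}.$$
With $W=\Pi+h^{-1/8}(I-\Pi)$, it follows that
$$WZ_nW^{-1}=\Pi X_n\Pi+O(h^{1/8})\to X.$$
Thus $\operatorname{spr}(\mathbb EQ)^m\to\exp(-\mu)$, which proves the lower bound. □

**Corollary 1.** *Let $c>0$ and $\mu>0$, let $n$ be sufficiently large, and let $\ell_0\le\ell\le n$. Then shifted CARP converges almost surely from every starting point. For $0<\delta\le\frac12$, the least $k$ with $\Phi(k)\le\delta$ is $\Theta(\ell h^{-2}\log(1/\delta))$.*

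*Proof.* Take $\epsilon=\mu/2$ in Theorem 2. Almost sure convergence follows from $\sum_k\mathbb E\|e^k\|^2<\infty$. □

### 3.4. The almost sure rate.

Growth in mean square could in principle be caused by rare runs. We now show that, for most values of a constant added to $q$, Theorem 2 also describes almost every run. For the operator $\mathcal L-z$, put
$$\gamma(z)=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|Q_{k-1}\cdots Q_0\|.$$
For real $z$, the multiplicative ergodic theorem [18] shows that almost surely $k^{-1}\log\|e^k\|\to\gamma(z)$ for Lebesgue-almost every $e^0$. In this subsection $\mu$ refers to $\mathcal L$ itself.

**Theorem 3.** *Let $c>0$ and $R>0$, and allow $\ell_0$ to depend on $R$. As $n\to\infty$, uniformly in $\ell_0\le\ell\le n$,*
$$\int_{\mu-R}^{\mu+R}\left|\frac{\gamma(z)}{\tau}-(z-\mu)\right|dz\to0.$$
*In particular, the set of $z\in(\mu,\mu+R)$ with $\gamma(z)\le0$ has measure tending to zero.*

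*Proof.* We first note that a nonnegative superharmonic function $U$ on $|z|<3$ satisfies
$$\int_{-1}^1U(t)\,dt\le C\,U(0). \tag{14}$$
By the Riesz decomposition [16], on $|z|<2$ the function $U$ is the sum of a nonnegative harmonic function and the Green potential of a positive measure. Harnack's inequality handles the first part. It remains to check (14) for the Green function $g(\cdot,\zeta)$ of this disk, uniformly in $\zeta$. If $|\zeta|\le3/2$, its integral over $[-1,1]$ is bounded, and $g(0,\zeta)\ge\log(4/3)$. If $|\zeta|>3/2$, it is positive and harmonic on $|z|<3/2$, and Harnack's inequality applies again.

Let $\mu_h\to\mu$ be the real eigenvalue of $h^{-2}A$ from Appendix B, and consider the disk $|z-\mu_h|<3(R+1)$. By Lemma 1, each value of $Q$ is holomorphic in $z$ there. The functions defining $\gamma$ are therefore subharmonic, and they decrease along $k=2^j$.

At $z=\mu_h$ the system matrix is singular, and every value of $Q$ fixes its null vector. Thus $\gamma(\mu_h)\ge0$, and $\gamma$ is subharmonic. By Jensen's inequality, $\gamma\le\lim k^{-1}\log\Phi(k)$. Given $\epsilon>0$, Theorem 2 shows that for large $n$ the superharmonic function
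$$U(z)=\operatorname{Re}z-\mu+\epsilon-\gamma(z)/\tau$$
is nonnegative on the disk. Also $U(\mu_h)\le2\epsilon$. After rescaling, (14) bounds the integral in the theorem by $C(R+1)\epsilon$. □

### 3.5. Negative drift and divergence.

When $c<0$, the drift acts as a backward heat flow, which the sweeps damp only at high frequencies. The fastest-growing modes have a wavelength of order $\sqrt\ell$ nodes, and $v$ and $q$ no longer affect the leading term. All matrices in this subsection are real.

**Theorem 4.** *Let $c<0$ and $\epsilon>0$, and put $\eta=\beta c^2/4$. There is an $\ell_\epsilon$ such that, for $\ell_\epsilon\le\ell\le n$ and all $k$,*
$$\exp\big((\eta-\epsilon)k/\ell^2\big)\le\operatorname{spr}(\mathbb EQ)^k\le\Phi(k)\le\exp\big((\eta+\epsilon)k/\ell^2\big).$$

*Proof.* Limits are taken as $\ell\to\infty$, uniformly in $n\ge\ell$.

*Step 1: $M$ is close to $1/\beta$ on smooth vectors.* The stencil of $\Lambda_\infty^2$ is symmetric, has sum zero, and has central entry $4d^2+2d$. Hence row $x$ and column $x$ of $N$ have sum $\beta+O(h)$ whenever the ball of radius 2 about $x$ lies in one block of $G$. As in Lemma 2, $|(N-\beta)u|(x)\le C\delta(x)$ unless this ball meets a cut. That event has probability $O(\rho)$ and adds at most $C|u(x)|$. The same holds for $N^T$. Since $M-\beta^{-1}=\beta^{-1}M(\beta-N)$ and $\|A^Tu\|\le C|u|_1$, we get
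$$\mathbb E\Big(\|(M-\beta^{-1})u\|^2+\|(M^T-\beta^{-1})u\|^2+\|Ku\|^2\Big)\le C\big(|u|_1^2+\rho\|u\|^2\big). \tag{15}$$

*Step 2: The upper bound.* Put $\|e\|_*^2=|e|_2^2+\rho^2\|e\|^2$, so that $\sqrt\rho\,|e|_1\le\|e\|_*$. From (8), (4), and $h<\rho$,
$$\mathbb E\|Qe\|^2=\|e\|^2-\mathcal D(\Lambda e)+2|\kappa|\,|e|_1^2+O(\sqrt\rho\,\|e\|_*^2). \tag{16}$$
Split $r=r'+r''$, where $r'$ is the component on the eigenvalues of $\Lambda$ not exceeding $\sqrt\rho$. Expand $\mathcal D(r)$, using (15) for the terms that contain $r'$ and Lemma 4 for $\mathcal D(r'')$. This gives
$$\mathcal D(r)\ge\frac2\beta\|r'\|^2+2\alpha\|r''\|^2-C\rho^{1/4}\|r\|^2.$$
Hence $\mathbb E\|Qe\|^2-\|e\|^2\le\langle\psi(\Lambda)e,e\rangle$ for a function $\psi$ with $\psi(t)\le0$ when $t>\sqrt\rho$, and
$$\psi(t)=-(2/\beta-o(1))t^2+2|\kappa|t+o(\rho^2)\qquad(t\le\sqrt\rho).$$
Maximizing over $t$ gives $\Phi(1)^2\le1+(2\eta+o(1))\rho^2$. The upper bound follows by submultiplicativity.

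*Step 3: Comparison of resolvents.* For a large constant $\Gamma>\eta$, put
$$H=I-\mathbb EQ+\Gamma\rho^2,\qquad H_0=\beta^{-1}\Lambda^2+\kappa\Lambda+\Gamma\rho^2.$$
Then $H_0\ge(\Lambda+\rho)^2/C$. Since $2\langle(I-\mathbb EQ)e,e\rangle\ge\|e\|^2-\mathbb E\|Qe\|^2$, formula (16) and Lemma 4 give $\langle He,e\rangle\ge\|e\|_*^2/C$.

Let $Z=\rho^2H^{-1}$ and $Y=\rho^2H_0^{-1}$. For unit vectors $f$ and $f'$, put $e=Zf$ and $u=Yf'$. The two lower bounds give
$$\|e\|_*\le C\rho,\qquad \|\Lambda^{j/2}u\|\le C\rho^{j/2}\quad(0\le j\le3).$$
In particular, $(A-\Lambda)e$ and $(A-\Lambda)u$ have norm $O(\rho^{3/2})$. Now
$$\langle(H-H_0)e,u\rangle=\big[\langle Ae,(\mathbb EM^T)Au\rangle-\beta^{-1}\langle\Lambda e,\Lambda u\rangle\big]+\big[\langle Ae,\mathbb EJ^Tu\rangle-\kappa\langle\Lambda e,u\rangle\big].$$
The first bracket is $O(\rho^{5/2})$ by (15), applied to $\Lambda u$. The second is $O(\rho^{5/2})$ by Lemma 2. Since $Z-Y=\rho^{-2}Y(H_0-H)Z$, we obtain
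$$\|Z-Y\|\le C\sqrt\rho. \tag{17}$$

*Step 4: The spectral radius.* The matrix $Z$ need not be normal, so we compare traces. Put $V=(\sqrt\rho/h)^d$, which tends to infinity, and $p=d+1$. We have $Y=\chi(\Lambda/\rho)$, where
$$\chi(t)=(t^2/\beta+\ell\kappa t+\Gamma)^{-1}\le C(1+t)^{-2}.$$
The limit of $\chi$ has maximum $1/(\Gamma-\eta)$, attained at $t_0=\beta|c|/2$.

By (3), $\operatorname{tr}Y^p\le CV$. On bounded sets, the eigenvalues of $\Lambda/\rho$ are $(1+o(1))\pi^2h^2\|j\|^2/\rho$. Each fixed neighborhood of $t_0$ therefore contains at least a constant multiple of $V$ of them. So for every $0<\zeta_0<1/(\Gamma-\eta)$ there is a constant $C_0$ such that, for large $\ell$ and all $k$, $\operatorname{tr}Y^k\ge V\zeta_0^k/C_0$.

In the Schatten $p$-norm, (17) gives $\|Z-Y\|_p^p\le n^d(C\sqrt\rho)^{d+1}=o(V)$. For fixed $k>p$, Hölder's inequality for these norms gives $\operatorname{tr}Z^k=\operatorname{tr}Y^k+o(V)$. Weyl's inequality [19] bounds the sum of the $p$th powers of the moduli of the eigenvalues of $Z$ by $\|Z\|_p^p\le CV$. Hence
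$$CV\operatorname{spr}(Z)^{k-p}\ge|\operatorname{tr}Z^k|\ge V\big(\zeta_0^k/C_0-o(1)\big).$$
Let $\ell\to\infty$, then $k\to\infty$, and then $\zeta_0\to1/(\Gamma-\eta)$. We conclude that $Z$ has an eigenvalue $\zeta$ with $1/|\zeta|\le\Gamma-\eta+o(1)$. The corresponding eigenvalue $1+\rho^2(\Gamma-1/\zeta)$ of $\mathbb EQ$ has modulus at least $1+(\eta-o(1))\rho^2$. □

On its natural time scale, this growth occurs in typical runs. Fix $T>0$, put $k=\lfloor T\ell^2\rfloor$, and choose a unit vector $e^0$ that maximizes $\|\mathbb Ee^k\|$. By Theorem 4, both $\|\mathbb Ee^k\|^2$ and $\mathbb E\|e^k\|^2$ tend to $\exp(2\eta T)$ as $\ell\to\infty$. Hence $\|e^k\|\to\exp(\eta T)$ in probability.

**Corollary 2.** *Suppose either that $c>0$, $\mu<0$, $\ell_0\le\ell\le n$, and $n$ is sufficiently large, or that $c<0$ and $\ell\le n$ is sufficiently large. Then there is a periodic sequence of shifts for which CARP diverges exponentially from almost every starting point.*

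*Proof.* By Theorem 2 or Theorem 4, $\operatorname{spr}(\mathbb EQ)>1$. Therefore the sequence $\operatorname{tr}\big((\mathbb EQ)^k\big)=\mathbb E\operatorname{tr}(Q_{k-1}\cdots Q_0)$ is unbounded. Some finite product thus has a trace of modulus greater than $n^d$, and hence a spectral radius greater than 1. Repeat its shifts periodically. □

In these divergent runs, every equation is used in every iteration and $\lambda$ is constant. Each of the partitions, used alone, gives convergence. So the usual conditions on the control and on the relaxation parameters do not suffice when the blocks of CARP change infinitely often.

## 4. Numerical values and discussion.

Table 1 evaluates (2) in three dimensions, together with the thresholds of Lemma 3. These are values of the formulas; no solver experiments were run. In two dimensions, $\lambda^*_{2,2}\approx1.408$.

**Table 1.** *The constants $c_i$ for $d=3$.*

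| Index that is cut | $\lambda=1$ | $\lambda=1.5$ | $\lambda=1.9$ | Sign change at |
|---|---|---|---|---|
| $i=1$ (slowest) | 0.00347 | 0.0200 | 0.119 | none |
| $i=2$ | 0.00258 | 0.00604 | −0.132 | 1.666 |
| $i=3$ (fastest) | 0.00115 | −0.00999 | −0.285 | 1.235 |

*Partitioning scheme.* Consider the three-dimensional Poisson equation with $\lambda=1.5$, two processors, and one random cut, so that $\ell=n$. If the cut is across $x_1$, the root-mean-square error decays at the rate $(0.06\pi^2+o(1))h^3$ per iteration. If it is across $x_3$, the worst-case root-mean-square error grows at a rate asymptotic to about $1.7\times10^{-4}h^2$. The two runs differ only in the orientation of the cut relative to the sweep.

*Relaxation parameter.* The best values of $\lambda$ reported in [9] lie between 1.25 and 1.94, so the unstable range includes values used in practice. However, our theorems concern fixed coefficients and small $h$. They do not cover the strongly convective grids tested in [9].

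*Cost.* The order $h^{-2}$ in Corollary 1 is that of Jacobi's method on the same problems, and moving the subdomains may require moving data. We therefore do not propose shifted CARP as a competitor to multigrid or Krylov methods.

## 5. Conclusions and further research.

With fixed blocks, CARP behaves like a relaxation method for the normal equations. With randomly shifted subdomains, in the setting of section 3.1, component-averaging adds a Richardson step for the original equation, of size $\kappa\sim c/\ell$. This one term accounts for the faster convergence when $c>0$ and $\mu>0$, and for both kinds of divergence.

Several questions remain. We have not estimated $\ell_0$, treated the borderline $c=0$, or considered several inner sweeps. The almost sure exponent is determined only for $c>0$ and for most values of $z$; for $c<0$ we have not proved almost sure divergence. Finally, the periodic schedules of Corollary 2 are not explicit, and it would be useful to analyze the schedules produced by actual load balancers.

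## Appendix A. Proof of Lemma 3.

*Reduction to one cut.* Define $w$ by (7) for an arbitrary partition of $\mathbb Z^d$. It is bounded by a constant, and it vanishes when there are no cuts. Suppose two partitions agree on the ball $|x|\le R$, with corresponding functions $w$ and $w'$. Then $N_\infty^T(w-w')$ is bounded and vanishes for $|x|\le R-2$. By (6), $|w(0)-w'(0)|\le C\vartheta^{R/2}$.

For a single cut between $x_i=0$ and $x_i=1$, the function $w$ depends only on $j=x_i$. Call it $w_i(j)$. By (6), it decays exponentially in $|j|$.

Take $R=\lceil\ell^{1/4}\rceil$. The ball meets two cuts of $B_\theta$ with probability $O(R^2/\ell^2)$. Each possible cut through the ball is the only one with probability $\ell^{-1}(1+O(R/\ell))$. Therefore
$$\kappa=\ell^{-1}\sum_{i\in\mathcal I}\sum_jw_i(j)+O(\ell^{-3/2}).$$
We must show that $\sum_jw_i(j)=c_i$.

*The one-dimensional operator.* Let $\mathbf e_k$ be the coordinate vectors. The off-center entries of $\Lambda_\infty^2$ are $-4d$ at $\pm\mathbf e_k$, $1$ at $\pm2\mathbf e_k$, and $2$ at $\pm\mathbf e_k\pm\mathbf e_{k'}$ for $k\ne k'$. Sum them over the lexicographically negative offsets with a given $i$th coordinate.

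- For the coordinate $+1$, the sum is $2(i-1)=a$.
- For $-1$, it is $-4d+4(d-i)+2(i-1)=-(4+a)$.
- For $-2$, it is $1$.

Away from cuts, the row sum of $N_\infty$ is $(1/\lambda-1/2)(4d^2+2d)=\beta$. Hence, on functions of $j$ alone,
$$(N_\infty y)_j=ay_{j+1}+(\beta+3)y_j-(4+a)y_{j-1}+y_{j-2}, \tag{18}$$
where terms from the other side of the cut are omitted. On such functions, $N_\infty^T$ acts as the transpose of this one-dimensional operator.

The function $\Lambda_\infty\sigma_\infty$ takes the values $\frac12(1,-1,-1,1)$ at $j=-1,0,1,2$ and vanishes elsewhere. If $y$ is bounded and $N_\infty y=1$, it follows that
$$\sum_jw_i(j)=\sum_j(N_\infty^Tw_i)(j)\,y_j=\tfrac12\big[(y_2-y_1)-(y_0-y_{-1})\big]. \tag{19}$$

*Solution.* Let $(Ty)_j=y_{j-1}$. Equation (1) says that $\xi p_0=a$, so the stencil (18) factors as
$$(1+\xi T^{-1})(p_0-p_1T+T^2).$$
In particular, $\beta=(1+\xi)(p_0-p_1+1)$.

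On the left of the cut, take $y_j=(1-(-\xi)^{1-j})/\beta$. This expression vanishes at $j=1$, as the omitted term requires. It satisfies $y_j+\xi y_{j+1}=(1+\xi)/\beta$, and hence $(N_\infty y)_j=1$ for $j\le0$. It gives
$$y_0-y_{-1}=\xi(1+\xi)/\beta.$$

On the right, solve $p_0y_j-p_1y_{j-1}+y_{j-2}=1/(1+\xi)$ for $j\ge1$, reading the terms with nonpositive index as zero. Then $(N_\infty y)_j=1$ for $j\ge1$. Since $p_0>1$ and $0<p_1<p_0+1$, both characteristic roots lie in the open unit disk, so $y$ is bounded. We get
$$y_2-y_1=\frac{p_1}{(1+\xi)p_0^2}.$$
Substitution in (19) gives (2).

*The threshold.* Let $a>0$. By the identities for $\beta$ and $\xi p_0$, the constant $c_i$ has the sign of $p_1(p_0-p_1+1)-ap_0-a^2$. Multiplied by $\xi$, this expression equals
$$4a-(2a^2+6a+12)\xi-(7+2a)\xi^2-\xi^3,$$
which is strictly decreasing in $\xi\ge0$. By (1), $\xi$ is strictly increasing in $\lambda$ and tends to $0$ as $\lambda\to0$. By (2), $c_i\to-\infty$ as $\lambda\to2$. Hence there is exactly one sign change. □

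## Appendix B. The discrete principal eigenvalue.

For completeness, we recall why the discrete principal eigenvalue converges. It suffices to take $z=0$. The matrix $A$ is irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, $h^{-2}A$ has a real eigenvalue $\mu_h$ of smallest real part, with a positive eigenvector $\varphi$. By (4), $\mu_h\ge-C$.

Let $\psi$ be the lowest sine mode, and test $A\varphi=h^2\mu_h\varphi$ against $\psi^2/\varphi$. Since $v$ is Lipschitz, $A(x,x')A(x',x)=1+O(h^2)$ for neighboring nodes. The arithmetic-geometric mean inequality on each edge then gives
$$h^2\mu_h\|\psi\|^2\le|\psi|_1^2+Ch^2\|\psi\|^2.$$
Hence $\mu_h$ is bounded, and (4) gives $|\varphi|_1\le Ch\|\varphi\|$.

The multilinear interpolants of $\varphi$, normalized in $L^2$, are thus bounded in $H_0^1$. Along a subsequence of any given sequence, they converge weakly in $H_0^1$ and strongly in $L^2$, and $\mu_h$ converges. Testing the difference equation against smooth compactly supported functions shows that the limit is a nonzero, nonnegative eigenfunction of $\mathcal L$, with eigenvalue $\lim\mu_h$. Therefore $\mu_h\to\mu$.
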